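\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\rE{{\mathrm E}}
\def\rP{{\mathrm P}}
\def\veps{\varepsilon}
\def\eps{\epsilon}
\def\hbeta{\hat\beta}
\def\tbeta{\tilde\beta}
\def\cE{\mathcal E}
\def\vs{\varsigma}
\def\dist{\mathop{\rm dist}}
\def\re{\mathop{\rm Re}}

\begin{document}

\begin{center}
\textbf{\large The Exact Signal Threshold for Ideal Estimation in High-Dimensional Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
The ideal estimator of a regression coefficient is the least squares estimator that knows which other coefficients are nonzero. Huang, Ma, Zhang and Zhou (2013) reproduced it under a sparse Riesz condition when every signal is at least a large multiple of $\sigma\sqrt{(\log p)/n}$. We find, with the exact constant, the smallest signal at which $m$ prescribed ideal estimators can be reproduced simultaneously up to $o_P(\sigma/\sqrt n)$. If at most $w$ signals are weak and $c_*$ is the lower Riesz constant, the threshold is
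\[
\frac{\sigma}{\sqrt{nc_*}}\max\Big\{\sqrt{2\log m}+\sqrt{2\log\min(m,w)},\ K\sqrt{\log w}\Big\}.
\]
The universal constant $K$ is defined by an extremal problem for subharmonic functions, and $0.54<K<0.71$. For well-conditioned designs of full rank no sparsity is needed. For $p\gg n$, the number of strong signals may be proportional to the rank $d$ in the Riesz condition, provided that $w\log p=o(d^{1/4})$. We construct an estimator that succeeds above the threshold for every such design, and designs on which all estimators fail below it.

\medskip\noindent
\textit{Some key words.} Ideal estimator; Minimum signal strength; Sharp threshold; Sparse Riesz condition; Subharmonic function; Weak signals.

\section{Introduction}

We observe
\begin{equation}\label{model}
y=X\beta+\veps,\qquad \veps\sim N(0,\sigma^2I_n),
\end{equation}
where $X=(x_1,\ldots,x_p)$ is a fixed $n\times p$ matrix and the support $S$ of $\beta$ has at most $s$ elements. Put $S_j=S\setminus\{j\}$, and let $Q_A$ project onto the orthogonal complement of the columns of $X_A=(x_k:k\in A)$. Huang, Ma, Zhang and Zhou (2013) call
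\begin{equation}\label{ideal}
\tbeta_j=\frac{x_j'Q_{S_j}y}{\|Q_{S_j}x_j\|^2}\sim N\Big(\beta_j,\frac{\sigma^2}{\|Q_{S_j}x_j\|^2}\Big)
\end{equation}
the \textit{ideal} estimator of $\beta_j$. Their main result, their Theorem 2, is that a semi-penalized estimator equals $\tbeta_j$ for all $j$ with high probability. It assumes a version of the sparse Riesz condition (SRC) of Zhang and Huang (2008),
\begin{equation}\label{SRC}
c_*\|h\|^2\le\|Xh\|^2/n\le c^*\|h\|^2\quad\mbox{whenever }\|h\|_0\le d.
\end{equation}
Call $\sqrt{nc_*}|\beta_k|/\sigma$ the \textit{strength} of the $k$th signal. For standardized predictors, their theorem requires every signal to have strength at least $8\sqrt{\log p}$. We ask exactly how much strength is needed.

One line of later work reaches oracle estimators by recovering $S$. Building on C.-H. Zhang (2010) and T. Zhang (2013), Feng and Zhang (2019) proved selection consistency of concave penalization without an upper sparse eigenvalue bound. Gao and Aragam (2025) found the optimal sample complexity of selection for dependent Gaussian designs. This route needs strength of order $\sqrt{\log p}$. Even for orthogonal designs, the recovery threshold is $\sqrt{2\log(p-s)}+\sqrt{2\log s}$ (Butucea et al. (2018)). Ndaoud (2020) obtained the oracle $\ell_2$ rate at strength of order $\sqrt{\log(ep/s)}$, but this does not give the distribution of a given coordinate.

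A second line dispenses with signal strength by debiasing (Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014)) or by double selection (Belloni, Chernozhukov and Hansen (2014)). Li (2020), Li et al. (2021) and Yi and Zhang (2022) reduced the bias further by exploiting the strong signals. These methods also adjust for null variables correlated with $x_j$, so their variance generally exceeds the one in (\ref{ideal}). Van de Geer (2019, Example 1.1) notes that the smaller variance is attainable when the signals are strong enough for $S$ to be estimated consistently.

A third line concerns nonsmooth functionals of normal means. It pairs nearly unbiased estimators with lower bounds from nearly indistinguishable mixtures; see Cai and Low (2011), Carpentier and Verzelen (2019) and the duality theory of Polyanskiy and Wu (2019). We borrow this strategy.

We show that the threshold for reproducing $m$ ideal estimators, in the presence of $w$ weak signals, is
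\begin{equation}\label{tau}
\tau_*=\tau_*(m,w)=\max\Big\{\sqrt{2\log m}+\sqrt{2\log(m\wedge w)},\ K\sqrt{\log w}\Big\}.
\end{equation}
At $m=p$ this is the familiar recovery threshold, and we obtain exact equality with $\tbeta$. At $m=1$ it is $K\sqrt{\log w}$ with $K\le1/\sqrt2$. This is at most half the size of the largest of $w$ independent standard normal errors. The estimator that attains (\ref{tau}) corrects for missed signals in aggregate, without identifying them.

Section 2 defines $K$ and the estimator. Section 3 states the idealness theorems and the matching lower bound. Section 4 discusses their limits, and the Appendix contains the proofs. Throughout, $0<c_*<c^*$ are fixed, and the integers $1\le w\le s\le p$, $1\le m\le p$ and $d$ may vary with $n$. We allow $d>p$, in which case (\ref{SRC}) concerns all $h$.

\section{Method}

\subsection{A thresholding function with small bias}

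Let $\cE=\{0\}\cup\{x\in\mathbb R:|x|\ge1\}$ and $\Psi(z)=\dist(z,\cE)^2/2$ for $z\in\mathbb C$. Let $\kappa$ be the supremum of the numbers $k$ for which some subharmonic function $u$ on $\mathbb C$ satisfies
\begin{equation}\label{kappa}
u(0)=0,\qquad u\le\Psi\ \mbox{ on }\mathbb C,\qquad u(x)\le-k\ \mbox{ for real }|x|\ge1.
\end{equation}
Define $K=(2\kappa)^{-1/2}$. It is verified in the Appendix that
\begin{equation}\label{bounds}
1\le\kappa\le5/3,\qquad\mbox{so that}\qquad 0.54<K<0.71.
\end{equation}

\begin{lemma}\label{kernel}
Let $0<\kappa'<\kappa$ and $Z\sim N(0,1)$. There is $\kappa_0>0$ such that, for all large $t$, some odd function $g_t:\mathbb R\to\mathbb R$ satisfies
\[
\sup|g_t|\le e^{t^2/8},\qquad \rE\{g_t(Z)-Z\}^2\le e^{-\kappa_0t^2},
\]
and, for all $|\theta|\ge t$,
\[
\rE g_t(\theta+Z)^2\le e^{-\kappa_0t^2},\qquad |\rE g_t(\theta+Z)|\le e^{-\kappa't^2-\kappa_0\theta^2}.
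\]
\end{lemma}

Like hard thresholding, the map $x\mapsto x-g_t(x)$ removes pure noise and preserves signals of size $t$ in mean square. Hard thresholding at a low level leaves a bias of about $e^{-t^2/2}$, whereas the bias here is about $e^{-\kappa t^2}$. To see why this matters, suppose that $w$ signals each have correlation of order $w^{-1/2}$ with $x_j$. Their biases add up to about $\sqrt w\,e^{-\kappa t^2}$, which is small when $t$ exceeds $K\sqrt{\log w}$ by a fixed factor.

\subsection{Preliminary fits}\label{prelim}

In the rest of this section and in the Appendix, we replace $(y,X,\beta)$ by $(y/\sigma,X/\sqrt{nc^*},\sqrt{nc^*}\beta/\sigma)$. With $c=c_*/c^*$, the errors are then standard normal, the strength of a signal is $\sqrt c|\beta_k|$, and
\begin{equation}\label{SRC2}
c\|h\|^2\le\|Xh\|^2\le\|h\|^2\quad\mbox{whenever }\|h\|_0\le d.
\end{equation}
Fix $a\in(0,1)$ and put
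\[
\tau=(1+a)\tau_*,\quad L=\lceil\tau\rceil,\quad \vs=1+a/4,\quad \zeta=(1-\vs^{-2})/2,\quad \eta=\{6/(cd)\}^{1/4}.
\]
We use the functions $g_t$ with $\kappa'=\kappa/(1+a/2)$.

\textit{Independent copies.} We split the data by adding noise, as in Rasines and Young (2023) and Neufeld et al. (2024). Let $q_0=\zeta$, $q_1=\cdots=q_L=\zeta/L$ and $q_{L+1}=\vs^{-2}$. These numbers sum to one. Draw independent $e^{(i)}\sim N(0,I_n/q_i)$ and set
\[
y^{(i)}=y+e^{(i)}-\sum_lq_le^{(l)}.
\]
A covariance calculation shows that the $y^{(i)}$ are independent $N(X\beta,I_n/q_i)$ vectors. Write $y^*=y^{(L+1)}$, and note that $y^*-y$ is independent of $y$.

\textit{Strong signals.} We apply the multi-stage Lasso of T. Zhang (2013) to $y^{(0)}$. Let $\lambda=2\sqrt{(\log p)/\zeta}$. Starting from $H=\emptyset$, repeat the following update $\lceil\log_4p\rceil+2$ times:
\begin{equation}\label{multi}
\hat b\in\mathop{\rm argmin}_b\big\{\tfrac12\|y^{(0)}-Xb\|^2+2\lambda\|b_{H^c}\|_1\big\},\qquad H\leftarrow\{k:|\hat b_k|>8\lambda/c\}.
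\end{equation}
From now on $H$ denotes the final set.

\textit{Local least squares.} Let $B$ be a matrix with $p$ columns. Start with $M$ equal to the union of $H$ and the indices of the nonzero columns of $B$. As long as some $l\notin M$ satisfies
\begin{equation}\label{local}
\|B_M(X_M'X_M)^{-1}X_M'x_l\|>\eta,
\end{equation}
add the first such $l$ to $M$. The \textit{local fit for $B$} consists of the least squares coefficients $b^{(i)}$ and $b^*$ of $y^{(i)}$ and $y^*$ on $X_M$, extended by zeros, and the diagonal elements $\sigma_k^2$ of $(X_M'X_M)^{-1}$. If $|M|$ ever reaches $d$, the whole procedure stops and returns zero.

Let $T$ be the set of indices $k$ for which the local fit for the $k$th unit row vector gives
\begin{equation}\label{T}
|b_k^*|/\sigma_k>\vs\sqrt{2\log m}+a\tau_*/4.
\end{equation}
This set may be far from $S$. It will be consulted at only a limited number of indices.

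\subsection{Estimation of one coefficient}

Fix $j$. For a vector $r$, put $\rho_k=x_k'r$ for $k\ne j$ and $\rho_j=0$. Let
\[
A=\{k:|\rho_k|\ge\eta\},\qquad A_1=\{k\in A:|\rho_k|>e^{-\tau}\},\qquad A_2=A\setminus A_1.
\]
The \textit{local fit at $r$} is the one whose matrix $B$ has the unit rows indexed by $A$ and one further row, $(\rho_k1\{k\in H\setminus A\})_{k\le p}$.

We first estimate the direction $Q_{S_j}x_j$. Let $r_0=x_j$. For $i=1,\ldots,L$, compute $\rho$, $A$ and the local fit at $r_{i-1}$, and set
\begin{equation}\label{iter}
\begin{split}
D_i&=(H\setminus A)\cup(A_1\cap T)\cup\{k\in A_2:|b_k^{(i)}|/\sigma_k>\tau/2\},\\
r_i&=r_{i-1}-\sum_{k\in D_i}\rho_kx_k.
\end{split}
\end{equation}
Let $r=r_L$. Repeat everything from the start of Section \ref{prelim} with fresh auxiliary noise, and call the resulting direction $\bar r$.

Returning to the first run, compute $\rho$, $A$ and the local fit at $r$. For $k\in A_2$ let $t_k^2=\min\{\tau^2/\vs^2,\,4\log(1/|\rho_k|)\}$. Define
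\[
\check\beta_k=\begin{cases}
b_k^*,&k\in(H\setminus A)\cup(A_1\cap T),\\
b_k^*-\vs\sigma_k\,g_{t_k}\{b_k^*/(\vs\sigma_k)\},&k\in A_2,\\
0,&\mbox{otherwise}.
\end{cases}
\]
The estimator is
\begin{equation}\label{est}
\hbeta_j=\frac{r'y^*-\sum_k\rho_k\check\beta_k-\bar r'(y^*-y)}{r'x_j}.
\end{equation}
The sum corrects for the signals to which $r$ is not orthogonal. The last term removes the auxiliary noise. Apart from the evaluation of $g_t$, the computation consists of $O(\log p)$ Lasso fits and polynomially many least squares fits.

\section{Theoretical properties}

\subsection{Idealness property}

We return to the original units. Let $J$ be a nonrandom set of $m$ indices. An estimator is \textit{asymptotically ideal on $J$} over a class $\mathcal B$ if
\[
\sup_{\beta\in\mathcal B}\rP\Big\{\max_{j\in J}\sqrt n\,|\hbeta_j-\tbeta_j|>\delta\sigma\Big\}\to0\quad\mbox{for every }\delta>0.
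\]
We begin with designs of full rank, where any $s\le p$ is allowed.

\begin{theorem}\label{Thm1}
Let the eigenvalues of $X'X/n$ lie in $[c_*,c^*]$, let $ms\to\infty$, and fix $a\in(0,1)$. Then (\ref{est}), computed with $w=s$ and $d=p^5$, is asymptotically ideal on $J$ over all $\beta$ with at most $s$ signals, each of strength at least $(1+a)\tau_*(m,s)$.
\end{theorem}

For general $p$, call a signal \textit{weak} if its strength is at most $\Lambda\sqrt{\log p}$, and \textit{strong} otherwise. Let $\mathcal B_\Lambda(s,w,\tau)$ consist of the vectors with at most $s$ signals, all of strength at least $\tau$, of which at most $w$ are weak. When $w=s$, the constant $\Lambda$ plays no role.

\begin{theorem}\label{Thm2}
Assume that (a) the SRC (\ref{SRC}) holds with $d\ge37sc^*/c_*$; (b) $w\log p=o(d^{1/4})$ and $mw\to\infty$. For each $a\in(0,1)$ there is a constant $\Lambda$, depending only on $a$ and $c^*/c_*$, such that the following hold uniformly over $\mathcal B_\Lambda(s,w,(1+a)\tau_*(m,w))$.
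\begin{enumerate}
\item[(i)] The estimator (\ref{est}) is asymptotically ideal on $J$.
\item[(ii)] Let $\hat\sigma_j=\sigma/(\sqrt{nc^*}\|r\|)$, where $r$ is the direction computed for $j$. Then $\hat\sigma_j^2/{\rm Var}(\tbeta_j)\to1$ in probability, uniformly in $j\in J$.
\item[(iii)] If $m=p$, then $\hat S=\{j:\sqrt{nc_*}|\hbeta_j|/\sigma>\sqrt{2\log p}+a\tau_*/2\}$ equals $S$ with probability tending to one. On that event, least squares on $\hat S\cup\{j\}$ returns exactly $\tbeta_j$ for every $j$.
\end{enumerate}
\end{theorem}

By (i) and (ii), $(\hbeta_j-\beta_j)/\hat\sigma_j$ is asymptotically standard normal, and the resulting interval has the ideal length. Part (iii) is the asymptotic conclusion of Theorem 2 of Huang et al. (2013). Their setting corresponds, up to constants, to the case with no weak signals. We have not optimized $\Lambda$ or the factor 37, and their requirement on the rank has a smaller constant.

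For a numerical comparison, take $p=n^2$, $s=w=n^{1/5}$ and $d\asymp n/\log p$, which is the usual rank for well-conditioned Gaussian designs. Their theorem asks for strength above $11\sqrt{\log n}$. The threshold (\ref{tau}) is about $2.63\sqrt{\log n}$ for all coefficients together, and below $0.32\sqrt{\log n}$ for any one of them.

\subsection{Sharpness of the threshold}

\begin{theorem}\label{Thm3}
Fix $a\in(0,1)$ and assume condition (b) of Theorem \ref{Thm2}. There is a constant $C_0$, depending only on $a$ and $c^*/c_*$, with the following property. If $n\ge\min(p,C_0d\log p)$, there are designs satisfying (\ref{SRC}) for which no estimator, randomized or not, is asymptotically ideal on $\{1,\ldots,m\}$ over the vectors with at most $w$ signals, each of strength at least $(1-a)\tau_*(m,w)$.
\end{theorem}

These vectors belong to $\mathcal B_\Lambda(s,w,(1-a)\tau_*)$ for every $s\ge w$ and every $\Lambda$. Hence the constant in Theorem \ref{Thm2} cannot be lowered. Taking $n\ge p$ and $d=p^5$ shows the same for Theorem \ref{Thm1}.

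The two terms in (\ref{tau}) have different sources. The first comes from variables strongly correlated with a target, which must be classified one by one. The second comes from many weakly correlated variables, for which only the accumulated bias matters. The terms cross at $m=w^{K^2/8}$. Up to that point, simultaneous idealness has the same threshold as idealness for a single coefficient.

\section{Discussion}

Theorems \ref{Thm1}--\ref{Thm3} locate the worst-case threshold for idealness under the SRC, for every number of target coefficients. A particular design may need less. For an orthogonal design, for example, $\tbeta_j$ does not depend on $S$.

We do not have a closed form for $K$. Nor do we claim that the exponent $1/4$ in condition (b) is best. It arises from the size of the local models in (\ref{local}), and it allows fewer weak signals than debiasing does when a larger variance is accepted.

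The estimator serves to establish the threshold, and we have not studied it numerically. It is randomized, relies on Gaussian errors, and uses $\sigma$, $m$, $w$ and the constants of the SRC. The functions $g_t$ come from an existence proof, although they are specified by convex constraints in one variable. Adaptation to the unknown quantities remains open, as does false discovery rate control based on (\ref{est}).

\section{Appendix}

Below, $C$ and $c_1$ denote positive constants that do not depend on $n$, $j$ or $\beta$ and may change from line to line. Inequalities are asserted for large $n$, or large $t$. In the first two proofs we write $z=x+iy$.

\medskip\noindent
\textbf{Verification of (\ref{bounds}).}
The function $u(z)=|\re\sqrt{1-z^2}|-1$, familiar from the Kaiser--Bessel window, is subharmonic. It vanishes at zero and equals $-1$ for real $|x|\ge1$. Moreover,
\[
(\re\sqrt{1-z^2})^2=\{|1-z^2|+\re(1-z^2)\}/2\le1+y^2.
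\]
Thus $u\le y^2/2\le\Psi$, and $\kappa\ge1$.

Now let $u$ satisfy (\ref{kappa}). On the strip $|y|\le3/2$ we have $u\le9/8+1/8=5/4$. Remove the two real rays $|x|\ge1$ from the open strip, and let $\omega$ be their harmonic measure at zero. The function $\sinh^2(\pi z/3)$ maps this domain onto the plane slit along $(-\infty,-1]$ and $[\sinh^2(\pi/3),\infty)$, and takes the rays to the second slit. Hence
\[
\omega=(2/\pi)\arctan\{1/\sinh(\pi/3)\}=0.429\ldots>3/7.
\]
The maximum principle gives $0\le-k\omega+\frac54(1-\omega)$, so $k\le5/3$.

\medskip\noindent
\textbf{Proof of Lemma \ref{kernel}.}
Choose $k>\kappa'$ and $u$ as in (\ref{kappa}), and $\eps\in(0,1)$ with $(1-\eps)^3k>\kappa'$. For a small $\delta>0$, define
\[
\bar u(z)=\max_{\alpha\in\mathbb C,\,|\alpha|\le\delta}\Big\{(1-\eps)u(z-\alpha)-\frac\eps2\re\{(z-\alpha)^2\}+\re(\bar\alpha z)-\frac{|\alpha|^2}2\Big\}.
\]
This is a maximum over a compact set of a jointly upper semicontinuous family of subharmonic functions, so it is subharmonic. Taking $\alpha=z$ gives $\bar u(z)\ge|z|^2/2$ for $|z|\le\delta$.

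Let $D(x)=\dist(x,\cE)\le\min(|x|,1/2)$ and $\alpha_1=\re\alpha$. The expression in braces is at most
\[
\tfrac12y^2+\tfrac12D(x-\alpha_1)^2-\tfrac\eps2(x-\alpha_1)^2+\alpha_1x-\tfrac12\alpha_1^2.
\]
This is at most $|z|^2/2$, which equals $\Psi(z)$ for $|x|\le1/2$. It is also at most $\Psi(z)+\delta/2+2\delta|x|-\eps x^2/2$. Hence, for $\delta\le\eps/24$,
\begin{equation}\label{u1}
\bar u(z)\le\Psi(z)-\tfrac14\eps x^2\,1\{|x|\ge1/2\}.
\end{equation}
After decreasing $\delta$, we also have
\begin{equation}\label{u2}
\bar u(z)\le-(1-\eps)^2k-\tfrac18\eps x^2\qquad(|x|\ge1-\delta,\ |y|\le\delta).
\end{equation}
For $|x|$ above a constant independent of $\delta$, this follows from (\ref{u1}). For the remaining $x$, it follows from the definition of $\bar u$. Indeed, by upper semicontinuity, $u<-(1-\eps/2)k$ on a neighbourhood of any compact part of the rays.

We use the following form of H\"ormander (1990, Theorem 4.4.2). If $\Phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\Phi}<\infty$, then $\partial v/\partial\bar z=f$ has a solution with $\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}$.

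Let $N=(1-\eps)t^2$. Let $\chi$ be a smooth cutoff equal to one for $|z|\le\delta/2$ and to zero for $|z|\ge\delta$. Take $\Phi=2N\bar u$ and $f=z\,\partial\chi/\partial\bar z$. Then $F=z\chi-v$ is entire. Since $\bar u\ge\delta^2/8$ on the support of $f$,
\begin{equation}\label{L2}
\int|F-z\chi|^2e^{-2N\bar u}(1+|z|^2)^{-2}\,dx\,dy\le Ce^{-N\delta^2/4}.
\end{equation}
Apply the mean value inequality for $|F|^2$ on discs of radius $1/N$, and use (\ref{u1})--(\ref{L2}). This gives
\begin{align}
|F(z)|&\le CN\exp(N/8+Ny^2/2+C|y|)&&(z\in\mathbb C),\label{F1}\\
|F(x)|&\le CN\exp\{C|x|-N(1-\eps)^2k-N\eps x^2/8\}&&(|x|\ge1).\label{F2}
\end{align}

Put $G(z)=tF(z/t)$ and $g(x)=\rE G(x+iZ)$. By (\ref{F1}), the expectation converges and $|g|\le Ct^3e^{(1-\eps)t^2/8}\le e^{t^2/8}$. The planar standard normal law is rotation invariant, so the mean value property gives $\rE g(\theta+Z)=G(\theta)$. The required bound on this mean now follows from (\ref{F2}).

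Expansion in Hermite polynomials gives the isometry of Bargmann (1961),
\[
\rE|g(\theta+Z)|^2=\sum_{l\ge0}\frac{|G^{(l)}(\theta)|^2}{l!}=\frac{t^4}\pi\int|F(z)|^2e^{-t^2|z-\theta/t|^2}dx\,dy.
\]
The same identity holds with $g(x)-x$ and $F(z)-z$ in place of $g$ and $F$. If $\theta/t\in\cE$, then (\ref{u1}) yields
\[
e^{-t^2|z-\theta/t|^2}\le e^{-2t^2\Psi(z)}\le Ce^{-2N\bar u(z)}(1+|z|^2)^{-2}.
\]
By (\ref{L2}), the part $F-z\chi$ therefore contributes at most $e^{-c_1t^2}$ to either integral. The remaining part is $z(\chi-1)$ when $\theta=0$, and $z\chi$ when $|\theta|\ge t$. It vanishes within distance $\delta/2$ of $\theta/t$, so it also contributes at most $e^{-c_1t^2}$.

Finally, let $g_t$ be the odd part of the real part of $g$. This preserves all four bounds. \hfill$\square$

\medskip
The next lemma describes the preliminary fits. Its first part follows the multi-stage analysis of T. Zhang (2013).

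\begin{lemma}\label{pilot}
Under the conditions of Theorem \ref{Thm2} with $\Lambda$ large, with probability tending to one,
\begin{equation}\label{H}
|H|\le2s,\qquad|H\triangle S|\le2w,\qquad\|\beta_{H^c}\|_1\le Cw\sqrt{\log p}.
\end{equation}
Given such an $H$, consider the local fit for a unit row, or at a fixed $r$ with $\|r\|\le1$. It has $|M|<d$ and $1\le\sigma_k^2\le1/c$. Each of $b^{(1)},\ldots,b^{(L)},b^*$ is Gaussian, its correlation matrix on $M$ has norm at most $1/c$, and
\begin{equation}\label{bias}
\|B(\rE b-\beta)\|\le\eta\|\beta_{H^c}\|_1=o(1).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
We first recall a consequence of Maurey's sampling argument (see Oliveira (2016)):
\begin{equation}\label{RE}
\|Xh\|^2\ge c\|h\|^2-\|h\|_1^2/(d-1)\quad\mbox{for all }h.
\end{equation}
Let $\bar h$ be the average of $d$ independent vectors, each equal to ${\rm sgn}(h_k)\|h\|_1$ times the $k$th unit vector with probability $|h_k|/\|h\|_1$. Then
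\[
c\|h\|^2\le c\rE\|\bar h\|^2\le\rE\|X\bar h\|^2\le(1-1/d)\|Xh\|^2+\|h\|_1^2/d,
\]
which implies (\ref{RE}).

Let $\beta^o$ be the least squares fit of $y^{(0)}$ on $S$. With probability tending to one, $\|X'Q_Sy^{(0)}\|_\infty\le\lambda$ and $\|\beta^o-\beta\|_\infty\le\lambda/c$. Choose $\Lambda$ so that strong signals exceed $17\lambda/c$ in absolute value.

Consider an update (\ref{multi}) starting from a set with $|H\setminus S|\le s$. Put $\Delta=|H\triangle S|\le2s$ and $h=\hat b-\beta^o$. Multiplying the optimality conditions by $h$ gives
\[
\|Xh\|^2+\lambda\|h_{(H\cup S)^c}\|_1\le\lambda\|h_{H\setminus S}\|_1+2\lambda\|h_{S\setminus H}\|_1\le2\lambda\sqrt\Delta\|h\|.
\]
Thus $\|h\|_1^2\le18s\|h\|^2$. Now (\ref{RE}) and condition (a) give $\|Xh\|^2\ge c\|h\|^2/2$, so $\|h\|\le4\lambda\sqrt\Delta/c$.

At most $\Delta/4$ indices have $|h_k|>8\lambda/c$. Every null variable in the new $H$, and every strong signal outside it, is among them. Hence $|H\setminus S|\le s$ is preserved, and the new $\Delta$ is at most $w+\Delta/4$. After $i$ updates, $\Delta\le4w/3+4^{-i}s$. In particular, $\Delta\le2w$ both before and after the last update. For the final $H$,
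\[
\|\beta_{H^c}\|_1\le\sum_{k\in S\setminus H}(9\lambda/c+|h_k|)\le26w\lambda/c.
\]
This proves (\ref{H}).

By (\ref{SRC2}), the sum of $\rho_k^2$ over any set of at most $d$ indices is at most one. Since $\eta^{-2}<d$, we get $|A|\le\eta^{-2}$ and ${\rm tr}(BB')\le2\eta^{-2}$. Initially $|M|\le2s+\eta^{-2}<d/2$.

By block inversion, adding $l$ increases ${\rm tr}\{B_M(X_M'X_M)^{-1}B_M'\}$ by the square of the left side of (\ref{local}) divided by $\|Q_Mx_l\|^2$. This increase exceeds $\eta^2$. While $|M|\le d$, the trace is at most $2\eta^{-2}/c$. So there are at most $2\eta^{-4}/c=d/3$ additions, and $|M|<d$.

The eigenvalues of $(X_M'X_M)^{-1}$ lie in $[1,1/c]$, which gives the claims on $\sigma_k$ and on the correlations. Finally,
\[
B(\rE b-\beta)=\sum_{l\notin M}B_M(X_M'X_M)^{-1}X_M'x_l\beta_l.
\]
Thus (\ref{bias}) follows from the stopping rule and $\eta w\log p\to0$. \hfill$\square$

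\medskip\noindent
\textbf{Proof of Theorem \ref{Thm1}.}
Since $ms\to\infty$, we have $p\to\infty$. With $w=s$ and $d=p^5$, conditions (a) and (b) hold for large $n$. The result is therefore a case of Theorem \ref{Thm2}. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{Thm2}.}
We repeatedly use
\begin{equation}\label{orders}
\tau\to\infty,\qquad m\le e^{\tau^2/2},\qquad\tau^2\le C\log p,\qquad\eta w\log p\to0.
\end{equation}
In Steps 1--3 we condition on $y^{(0)}$ and assume (\ref{H}). Each update in (\ref{iter}) applies a matrix $I-X_DX_D'$ with $|D|\le d$, whose norm is at most one. By induction, $\|r_i\|\le1$, so Lemma \ref{pilot} applies throughout.

\textit{Step 1: replacing $T$ by $S$.}
Define the \textit{reference run} by using $S$ in place of $T$. Its directions and index sets depend only on $y^{(0)},\ldots,y^{(L)}$, so they are independent of $y^*$. Let $\mathcal N$ be the union of its sets $A_1$, over all stages and all $j\in J$. Then $|\mathcal N|\le m(L+1)e^{2\tau}\le me^{3\tau}$. Consequently $\mathcal N$ contains at most $(m\wedge w)e^{3\tau}$ weak signals.

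The statistic $b_k^*/\sigma_k$ in (\ref{T}) has mean $\beta_k/\sigma_k+o(1)$ and standard deviation $\vs$. A null variable therefore enters $T$ with probability at most $2m^{-1}e^{-c_1\tau^2}$. For a signal, $|\beta_k|/\sigma_k\ge\tau$, and (\ref{tau}) gives
\[
\tau-\vs\sqrt{2\log m}-a\tau_*/4\ge\vs\sqrt{2\log(m\wedge w)}+a\tau_*/2.
\]
So a weak signal is missed with probability at most $(m\wedge w)^{-1}e^{-c_1\tau^2}$. For large $\Lambda$, a strong signal is missed with probability at most $p^{-2}$.

A union bound shows that $T\cap\mathcal N=S\cap\mathcal N$ with probability tending to one. On this event the actual and reference runs agree, by induction over the stages. Steps 2 and 3 concern the reference run.

\textit{Step 2: the direction.}
Let $r^o=Q_{S_j}x_j$ and $\Gamma=I-X_{S_j}X_{S_j}'$. The matrix $\Gamma$ has norm at most one, fixes $r^o$, and has norm at most $1-c$ on the span of $X_{S_j}$. By (\ref{iter}) and (\ref{SRC2}), $\|r_i-\Gamma r_{i-1}\|\le\|\rho_{D_i\triangle S}\|$, where $\rho$ is computed at $r_{i-1}$. Hence
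\begin{equation}\label{rec}
\|r-r^o\|\le(1-c)^L+\sum_{i=1}^L\|\rho_{D_i\triangle S}\|.
\end{equation}
Indices outside $A$ contribute at most $\eta\sqrt{2w}$ to each norm. Those in $A_1$ contribute nothing.

For $A_2$, condition on the earlier stages, and let $\xi_k$ be the centered and standardized version of $b_k^{(i)}$. A wrong decision at $k$ forces $\sqrt{L/\zeta}\,|\xi_k|\ge\tau/3$. Equivalently, $|\xi_k|\ge2t_0$, where $t_0=\tau\sqrt{\zeta/L}/6\asymp\sqrt\tau$. The contribution of $A_2$ is therefore at most
\[
U=\Big\{\sum_{k\in A_2}\rho_k^2(|\xi_k|-t_0)_+^2\Big\}^{1/2}.
\]
We have $\rE U\le e^{-c_1\tau}$. Also, $U$ is an $(e^{-\tau}/\sqrt c)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
\[
\rP\{U>\rE U+2\tau e^{-\tau}/\sqrt c\}\le e^{-2\tau^2}.
\]
Take a union over the $mL$ pairs $(j,i)$. By (\ref{orders}) and (\ref{rec}), with probability tending to one,
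\begin{equation}\label{dir}
\max_{j\in J}\|r-r^o\|\le CL(\eta\sqrt w+e^{-c_1\tau})=o(1/\tau).
\end{equation}
Since $\|r^o\|^2\ge c$, this and Step 1 prove (ii).

\textit{Step 3: the correction.}
Condition on $y^{(0)},\ldots,y^{(L)}$ and assume (\ref{dir}). We show that $R_j=\sum_k\rho_k(\beta_k-\check\beta_k)$ satisfies $\max_{j\in J}|R_j|=o_P(1)$.

For $k\in A_2$, let $Y_k=b_k^*/(\vs\sigma_k)$. Put $h_k(x)=g_{t_k}(x)$ if $k\in S$, and $h_k(x)=g_{t_k}(x)-x$ otherwise. With $A_0=(H\setminus A)\cup(A\cap S)$,
\begin{equation}\label{R}
R_j=\sum_{k\notin H\cup A}\rho_k\beta_k+\sum_{k\in A_0}\rho_k(\beta_k-b_k^*)+\sum_{k\in A_2}\vs\sigma_k\rho_kh_k(Y_k).
\end{equation}
The first sum is bounded by $\eta\|\beta_{H^c}\|_1=o(1)$.

The second sum is Gaussian, with mean $o(1)$ by (\ref{bias}). Since $X_{S_j}'r^o=0$, its standard deviation is at most
\[
C\|\rho_{A_0}\|\le C(\|r-r^o\|+\eta\sqrt{2w})=o(1/\tau).
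\]
Its largest absolute value over $J$ is therefore $o_P(1)$.

Call the third sum $W$. We first study it under the law $\rP_0$ in which $b^*_{A_2}$ has mean exactly $\beta_{A_2}$ and unchanged covariance. Null terms have mean zero because $h_k$ is odd. For a signal, $|\rE_0Y_k|\ge\tau/\vs\ge t_k$, so Lemma \ref{kernel} applies. For large $\Lambda$, it gives $|\rE_0h_k(Y_k)|\le1/p$ at strong signals. At weak signals it gives the bound $\max(e^{-\kappa'\tau^2/\vs^2},|\rho_k|^{4\kappa'})$. Since $\kappa'\ge1/2$ and $\sum_{A_2}\rho_k^2\le1$,
\[
|\rE_0W|\le C\big(p^{-1/2}+e^{-\tau}+\sqrt w\,e^{-\kappa'\tau^2/\vs^2}\big).
\]
This tends to zero, because $\tau/\vs\ge(1+a/2)\tau_*$ and hence
\[
\kappa'\tau^2/\vs^2\ge(1+a/2)\kappa\tau_*^2\ge\tfrac12\log w+a\kappa\tau_*^2/2.
\]

For the fluctuations, we use Theorem 1 of Chen, Dafnis and Paouris (2015) in the following form. If a Gaussian vector $Y$ has unit variances and covariance at most $I/c$, then
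\[
\rE\prod_kf_k(Y_k)\le\prod_k\{\rE f_k(Y_k)^{1/c}\}^c
\]
for nonnegative functions $f_k$.

Let $\xi_k=Y_k-\rE_0Y_k$ and $V_k=\tau^3\vs\sigma_k\rho_k\{h_k(Y_k)-\rE_0h_k(Y_k)\}/c$. We have $e^{t_k^2/8}\le|\rho_k|^{-1/2}$, $|\rho_k|\le e^{-\tau}$ and $t_k^2\ge\tau$. Lemma \ref{kernel} therefore gives
\[
|V_k|\le1+|\rho_k|^{1/2}|\xi_k|,\qquad\rE_0V_k^2\le C\tau^6e^{-\kappa_0\tau}\rho_k^2\le\rho_k^2.
\]
Use $e^x\le1+x+x^2e^{|x|}$ and split at $|\xi_k|=|\rho_k|^{-1/2}$. This yields
\[
\rE_0e^{\pm V_k}\le1+e^2\rho_k^2+Ce^{-1/(4|\rho_k|)}\le1+C\rho_k^2.
\]
The product inequality now gives $\rE_0\exp\{\pm\tau^3(W-\rE_0W)\}\le C$. Hence
\[
\rP_0\{|W-\rE_0W|>2/\tau\}\le Ce^{-2\tau^2}.
\]

The actual mean of $b^*_{A_2}$ is within Euclidean distance $o(1)$ of $\beta_{A_2}$, and its covariance is at least $I$. Its likelihood ratio with respect to $\rP_0$ thus has bounded second moment. By the Cauchy--Schwarz inequality, the actual probability of the last event is at most $Ce^{-\tau^2}$. A union over $J$ completes this step.

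\textit{Step 4: conclusion.}
Let $\veps^*=y^*-X\beta$. By (\ref{est}),
\[
r'x_j(\hbeta_j-\beta_j)=r^{o\prime}\veps+(r-r^o)'\veps^*-(\bar r-r^o)'(y^*-y)+R_j.
\]
In the reference run, $r$ is independent of $\veps^*$. The direction $\bar r$ depends only on $y$ and the fresh noise, so it is independent of $y^*-y$. It also satisfies (\ref{dir}) with probability tending to one, by Steps 1 and 2. The two middle terms are thus conditionally centered Gaussian with standard deviations $o(1/\tau)$. They are $o_P(1)$ uniformly over $J$.

Moreover, $r'x_j=\|r^o\|^2+o_P(1/\tau)$ uniformly, and $\max_J|r^{o\prime}\veps|=O_P(\tau)$. Since $\tbeta_j-\beta_j=r^{o\prime}\veps/\|r^o\|^2$, part (i) follows.

For (iii), the variables $\sqrt c(\tbeta_j-\beta_j)$ are centered normal with variance at most one. Their largest absolute value is at most $\sqrt{2\log p}+O_P(1)$ over all $j$, and at most $\sqrt{2\log w}+O_P(1)$ over the weak signals. Together with (i), this gives $\hat S=S$ with probability tending to one when $\Lambda$ is large. \hfill$\square$

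\medskip\noindent
\textbf{Proof of Theorem \ref{Thm3}.}
The class grows with $a$, so we may assume $a\le1/2$. Fix a small $\gamma>0$, depending on $a$ and $c$. Take an $n\times p$ matrix $V=(v_1,\ldots,v_p)$ with
\[
(1-\gamma^2)\|h\|\le\|Vh\|\le(1+\gamma^2)\|h\|\quad(\|h\|_0\le2d),\qquad\max_{k\ne l}|v_k'v_l|=o(1/w),
\]
whose first $w$ columns are orthonormal. If $n\ge p$, use orthonormal columns. Otherwise, use a block diagonal matrix with blocks $I_w$ and a matrix of independent $N(0,1/(n-w))$ entries. For $n\ge C_0d\log p$, the first property holds with probability tending to one (Baraniuk et al. (2008)). A union bound shows that the inner products are $O(d^{-1/2})$ with probability tending to one. Fix such a realization.

Our designs have the form $X=\varrho V(I+N)$, where $\varrho=\sqrt c/(1-2\gamma)$, $\|N\|\le\gamma$, and each column of $N$ has at most one nonzero entry. For $\|h\|_0\le d$, the ratio $\|Xh\|/\|h\|$ lies between $\varrho(1-2\gamma)$ and $\varrho(1+2\gamma)$. So (\ref{SRC2}) holds for small $\gamma$.

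Put $t=(1-a/2)\tau_*$. For small $\gamma$, any coefficient with $\varrho|\beta_k|\ge t$ has strength at least $(1-a)\tau_*$. We choose $N$ according to which term attains the maximum in (\ref{tau}). Suppose that an asymptotically ideal estimator $\hbeta$ exists, and pass to a subsequence on which the same term always attains it.

\textit{Case 1: $\tau_*=\sqrt{2\log m}+\sqrt{2\log(m\wedge w)}$.}
Here $m\to\infty$. Let $q=\lfloor m/2\rfloor$ and $k=\min(w,\lfloor q/2\rfloor)$. Put $x_{q+l}=\varrho(v_{q+l}+\gamma v_l)$ for $l\le q$, and $x_i=\varrho v_i$ for all other $i$. Draw $S$ uniformly among the $k$-subsets of $\{1,\ldots,q\}$, and set $\beta_l=t/\varrho$ on $S$.

We first show that $\hbeta$ reveals $S$. For $j=q+l$, let $\tbeta^{(j)}$ be the least squares fit on $S\cup\{j\}$. Its normal equation gives
\[
x_j'y-\|x_j\|^2\tbeta_j=\sum_{i\in S}(x_j'x_i)\tbeta_i^{(j)},\qquad x_j'x_i=\varrho^2\gamma\|v_l\|^21\{i=l\}+o(1/w).
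\]
Each $\varrho\tbeta^{(j)}_i$ is normal with mean $t$ and standard deviation at most $1/(1-2\gamma)$. These variables are uniformly $O_P(\tau_*)$. Since $t\ge3\tau_*/4$ and $\sqrt{2\log k}\le\tau_*/2$, the $k$ of them with $i=l$ all exceed $\tau_*/5$ with probability tending to one. Therefore, with probability tending to one,
\[
S=\{l\le q:x_{q+l}'y-\|x_{q+l}\|^2\hbeta_{q+l}>\varrho\gamma\tau_*/10\}.
\]

On the other hand, exchanging $i\in S$ for $l\notin S$, $l\le q$, changes the log-likelihood by
\[
t(v_l-v_i)'\veps-t^2\|v_l-v_i\|^2/2.
\]
The pairwise distances of the $v_l$ are at least $\sqrt2(1-\gamma^2)$. The Sudakov--Fernique inequality and Gaussian concentration give
\[
\max_{l\le q,\,l\notin S}v_l'\veps+\max_{i\in S}(-v_i'\veps)\ge(1-\gamma^2)\tau_*-O_P(1).
\]
For small $\gamma$, this exceeds $t(1+\gamma^2)^2$ with probability tending to one. On that event $S$ does not maximize the likelihood. Maximum likelihood is the Bayes rule for exact recovery under the uniform prior, so every rule recovers $S$ with probability tending to zero. This is a contradiction.

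\textit{Case 2: $\tau_*=K\sqrt{\log w}$.}
Here $w\to\infty$. Let $q=w-1$. Put $x_k=\varrho(v_k+\gamma q^{-1/2}v_1)$ for $2\le k\le w$, and $x_k=\varrho v_k$ otherwise. For $\theta_2,\ldots,\theta_w\in t\cE$ and a constant $R$, set
\[
\varrho\beta_1=R-\gamma q^{-1/2}\sum_{k=2}^w\theta_k,\qquad\varrho\beta_k=\theta_k\ \ (2\le k\le w),
\]
and let the other coefficients vanish. Then $y=Rv_1+\sum_k\theta_kv_k+\veps$. The variables $Y_k=v_k'y$, $2\le k\le w$, are independent $N(\theta_k,1)$. The rest of the data is independent of them, and its law does not depend on $\theta$.

Least squares gives $\varrho\tbeta_1=v_1'y-\gamma q^{-1/2}\sum_{\theta_k\ne0}Y_k$. Hence the statistic
\[
\hat Z=q^{-1/2}\sum_kY_k-(v_1'y-\varrho\hbeta_1)/\gamma
\]
satisfies, uniformly over those $\theta$ for which $\beta$ is in the class,
\begin{equation}\label{Z}
\hat Z-Z_0\to0\ \mbox{ in probability},\qquad Z_0=q^{-1/2}\sum_{k\ {\rm null}}Y_k.
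\end{equation}
We show that (\ref{Z}) separates certain mixtures. Duality will then produce a subharmonic function that contradicts the definition of $\kappa$.

\textit{Separation.}
Let $\nu$ have density $t/(2\theta^2)$ on $|\theta|\ge t$. For each $n$, let $\pi$ be any finitely supported probability measure on that set, and let $\check\pi$ be its reflection about zero. Under $\rP_0$ and $\rP_1$, draw the $\theta_k$ independently from
\[
\tfrac12\delta_0+\tfrac14\nu+\tfrac14\check\pi\qquad\mbox{and}\qquad\tfrac12\delta_0+\tfrac14\nu+\tfrac14\pi,
\]
respectively. Choose $R$ so large that $\varrho\beta_1\ge t$ with probability at least $1-1/q$ under both laws. Then (\ref{Z}) holds under both.

Obtain $\rP_2$ from $\rP_0$ by shifting each null $Y_k$ by $q^{-1/2}$, while keeping its label as null. The likelihood ratio of the joint laws of labels and data has second moment $\{(1+e^{1/q})/2\}^q\le e$. So (\ref{Z}) also holds under $\rP_2$. Consequently, $\hat Z$ converges in law to $N(0,1/2)$ under $\rP_1$ and to $N(1/2,1/2)$ under $\rP_2$.

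Let $f_i$ be the density of one $Y_k$ under $\rP_i$. The $q$-fold products of $f_1$ and $f_2$ are thus separated in total variation. It follows that $q\int(f_2-f_1)^2/f_1$ is bounded away from zero.

Let $\phi$ be the standard normal density and $f=(\frac12\delta_0+\frac14\nu)*\phi$, so that $\phi/2\le f\le f_1$. In the Hilbert space $L^2(dx/f)$,
\[
\sqrt q(f_2-f_1)=\tfrac12x\phi(x)-\tfrac14\sqrt q\,(\pi-\check\pi)*\phi+o(1).
\]
The sequence of measures $\pi$ was arbitrary. Hence $x\phi(x)/2$ is at distance at least $c_1$ from the convex set of functions $\sqrt q(\pi-\check\pi)*\phi/4$.

\textit{Duality.}
All these functions are odd, and $f$ is even. Projecting onto the closure of the convex set gives an odd function $g$ with $\int g^2f=1$ and
\[
\tfrac12\int g(x)x\phi(x)\,dx-\tfrac14\sqrt q\int g\,\{(\pi-\check\pi)*\phi\}\ge c_1\quad\mbox{for all }\pi.
\]
Let $F(z)=\int g(x)\phi(x-z)\,dx$, an odd entire function. Let $M(\theta)=\rE g(\theta+Z)^2$ with $Z\sim N(0,1)$. Then $M(0)\le2$ and $\int M\,d\nu\le4$. Taking $\pi=\delta_{\pm\theta}$ above, we get
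\begin{equation}\label{dual}
2c_1\le F'(0)\le\sqrt2,\qquad\sup_{|\theta|\ge t}|F(\theta)|\le\sqrt{2/q}.
\end{equation}
The Cauchy--Schwarz inequality gives $|F(\theta+z)|\le M(\theta)^{1/2}e^{|z|^2/2}$. Within distance one of any real $x$ with $|x|\ge t$, there is a $\theta$ with $M(\theta)\le8(|x|+1)^2/t$. Therefore
\begin{equation}\label{growth}
|F(z)|\le C(1+|z|)\exp[\{\dist(z,t\cE)+1\}^2/2].
\end{equation}

\textit{Passage to the limit.}
The functions $u_n(z)=t^{-2}\log|F(tz)/z|$ are subharmonic. By (\ref{growth}), and the maximum principle on $|z|\le1/t$, we have $u_n\le\Psi+o(1)$ locally uniformly. By (\ref{dual}), $u_n(0)\to0$ and
\[
u_n(x)\le-k_1+o(1)\quad\mbox{for real }|x|\ge1,\qquad k_1=\kappa/(1-a/2)^2>\kappa.
\]
A sequence of subharmonic functions that is locally bounded above, and bounded below at one point, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. The limit dominates the pointwise limit superior of that subsequence (H\"ormander (1983, Theorem 4.1.9)). We obtain a subharmonic $u\le\Psi$ with $u(0)=0$.

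Fix a real $x_0$ with $|x_0|>1$. The two-constants theorem on the upper and lower half-discs at $x_0$ gives $u_n(z)\le-k_1+C|{\rm Im}\,z|+o(1)$ near $x_0$. The limit $u$ obeys this bound almost everywhere. The mean value inequality on shrinking discs then gives $u(x_0)\le-k_1$.

For $\alpha>1$, the function $\alpha^{-2}u(\alpha z)$ satisfies (\ref{kappa}) with $k=k_1/\alpha^2$, because $\cE/\alpha\supset\cE$. For $\alpha$ near one this exceeds $\kappa$, a contradiction. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \textit{Constr. Approx.} 28.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \textit{Comm. Pure Appl. Math.} 14.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \textit{Rev. Econ. Stud.} 81.

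Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. \textit{Ann. Statist.} 46.

Cai, T. T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann. Statist.} 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \textit{Ann. Statist.} 47.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Adv. Math.} 280.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \textit{Ann. Statist.} 47.

Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

H\"ormander, L. (1983). \textit{The Analysis of Linear Partial Differential Operators I}. Springer.

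H\"ormander, L. (1990). \textit{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.

Huang, J., Ma, S., Zhang, C.-H. and Zhou, Y. (2013). Semi-penalized inference with direct false discovery rate control in high-dimensions. arXiv:1311.7455.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \textit{J. Mach. Learn. Res.} 15.

Li, S. (2020). Debiasing the debiased Lasso with bootstrap. \textit{Electron. J. Stat.} 14.

Li, Y., Zheng, Z., Zhou, J. and Zhu, Z. (2021). High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Neufeld, A., Dharamshi, A., Gao, L. and Witten, D. (2024). Data thinning for convolution-closed distributions. \textit{J. Mach. Learn. Res.} 25.

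Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probab. Theory Related Fields} 166.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \textit{Biometrika} 110.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \textit{Electron. J. Stat.} 13.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \textit{Ann. Statist.} 42.

Yi, S. and Zhang, X. (2022). Projection-based inference for high-dimensional linear models. \textit{Statist. Sinica} 32.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \textit{Ann. Statist.} 38.

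Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \textit{Ann. Statist.} 36.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{J. R. Stat. Soc. B} 76.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \textit{Bernoulli} 19.

\endgroup
\end{document}
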